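# Sparse Recovery from Measurements that Saturate During Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the existing theory of sparse recovery from saturated measurements, saturation acts once, on a completed inner product, and its occurrence can be read from the data. An integrator or a fixed-point accumulator may instead saturate at any partial sum, return to its linear range, and report a wrong value without warning. This article determines how many such measurements are needed. For Gaussian measurements whose standard deviation is at most $\beta$ times the saturation threshold, robust recovery of all $s$-sparse vectors in $\mathbb R^N$ takes $e^{\pi^2\beta^2/8}s\ln(eN/s)$ measurements, and it amplifies errors by $e^{\pi^2\beta^2/16}$. Both quantities are sharp up to powers of $\beta$. They are attained by a polynomial-time procedure which is exact for accurate data, even when all but an exponentially small fraction of the measurements have saturated. The procedure is not told which measurements saturated, how the device behaves outside its linear range, or how large the errors are.

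*Key words and phrases:* Compressive sensing, saturating accumulator, small deviations, Gaussian integration by parts.

*AMS classification:* 94A12, 60G50, 90C05.

## 1 Introduction

Let a sparse vector $\mathbf x\in\mathbb R^N$ be measured with a matrix $\mathbf A\in\mathbb R^{m\times N}$ of independent $\mathcal N(0,1/m)$ entries. By the theory of compressive sensing [9], all $s$-sparse vectors can be recovered from $\mathbf{Ax}$ once $m$ is of order $s\ln(eN/s)$. To account for the limited range of a sensor, the articles [12, 8, 7] pass the measurements through the function $\mathcal S(u)=\max\{-\mu,\min\{u,\mu\}\}$. For data $\mathcal S(\mathbf{Ax}+\mathbf e)$ and magnitudes $\|\mathbf x\|_2\le\beta\mu\sqrt m$, Foucart and Li [7] obtained two guarantees:

(i) if $\beta$ is a small constant, then $m\gtrsim s\ln(eN/s)$ measurements give an error of at most $D\|\mathbf e\|_2$;

(ii) if $\beta$ is any constant and a bound $\eta\ge\|\mathbf e\|_2$ is known, then $m\gtrsim\delta^{-9}s\ln(eN/s)$ measurements give an error of at most $\delta\|\mathbf x\|_2+D\eta$.

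They asked whether the knowledge of $\eta$ can be dispensed with. More recently, Abdalla, Freeman, Ramos, and Taylor [2] proved that, for large $\beta$, the map $\mathbf x\mapsto\mathcal S(\mathbf{Ax})$ is stably injective on these sparse vectors when $m\gtrsim\beta\ln(\beta)\,s\ln(eN/s)$.

These results assume that each inner product is computed faithfully before being clipped. But hardware forms an inner product term by term, and the running sum has a limited range, too. We therefore consider the measurement map $\mathbf F:\mathbb R^N\to\mathbb R^m$ defined by

$$u_{i,0}=0,\qquad u_{i,j}=\mathcal S_{i,j}(u_{i,j-1}+a_{i,j}x_j),\qquad F_i(\mathbf x)=u_{i,N}.\tag{1}$$

Each $\mathcal S_{i,j}:\mathbb R\to\mathbb R$ is assumed to be *admissible*: it is nondecreasing, $1$-Lipschitz, right-differentiable, and equal to the identity on $[-\mu,\mu]$. These functions do not depend on $\mathbf A$, and they are unknown to the user.

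The choice $\mathcal S_{i,j}=\mathcal S$ for all $i,j$ gives the *clipping accumulator*. Taking the identity for $j<N$ gives the model of [8, 7]. Soft saturation and unknown sensor-dependent thresholds above $\mu$ are also covered. We observe $\mathbf y=\mathbf F(\mathbf x)+\mathbf e$ with an arbitrary $\mathbf e\in\mathbb R^m$. This includes presaturation errors $\varepsilon_{i,j}$ added at every step of (1), for which (5) below gives $|e_i|\le\max_k|\sum_{j\ge k}\varepsilon_{i,j}|$.

Circuit designers know this problem and counter it with additional hardware [14]. We are not aware of earlier recovery guarantees for it, and the usual approaches do not apply:

- Saturated measurements cannot be discarded as in [12], since $|y_i|<\mu$ does not show that the $i$th one is correct.
- The value $F_i(\mathbf x)$ is not a function of $\langle\mathbf a_i,\mathbf x\rangle$, unlike in the nonlinear models treated in [15, 1, 4].
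- The wrong measurements can form an overwhelming majority, and their errors are correlated with $\mathbf A$. This excludes sparse error correction [13] and dense error correction with random signs [17].

To describe our results, let $\boldsymbol\Psi\in\mathbb R^{N\times N}$ be any orthogonal matrix, representing the sparsity basis, and set

$$\mathcal X:=\{\mathbf x:\ \|\mathbf x\|_2\le\beta\mu\sqrt m,\ \ \|\boldsymbol\Psi^\top\mathbf x\|_1\le\sqrt s\,\beta\mu\sqrt m\}.$$

This set contains all genuinely or effectively $s$-sparse vectors of magnitude at most $\beta\mu\sqrt m$. The probability that a measurement never leaves the linear range is

$$p(\mathbf x):=\mathbb P\Big(\max_l\Big|\sum_{j\le l}a_{1,j}x_j\Big|\le\mu\Big),\qquad\text{and}\qquad p(\mathbf x)\ge e^{-\pi^2\beta^2/8}\ \text{ on }\mathcal X.\tag{2}$$

The constant $\pi^2/8$ is that of Chung's small deviation law [6]. We prove the following.

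- One procedure $\Delta$ recovers every $s$-sparse $\mathbf x\in\mathcal X$ for which the expected number $m\,p(\mathbf x)$ of such measurements exceeds $\kappa\beta^Cs\ln(eN/s)$. Its error satisfies
$$\|\mathbf x-\Delta(\mathbf F(\mathbf x)+\mathbf e)\|_2\le\kappa\beta^C\,\|\mathbf e\|_2/\sqrt{p(\mathbf x)}.\tag{3}$$
- For the clipping accumulator, no procedure improves the resulting worst-case number of measurements or error bound by more than a power of $\beta$. No design of a matrix with entries $\pm1/\sqrt m$ does so either.

Under mild conditions on the dimensions, it follows that recovery breaks down sharply at

$$\beta_*=\frac{2\sqrt2}{\pi}\sqrt{\ln(m/s)}.\tag{4}$$

In the special case of [7] with $\beta$ fixed, (3) removes from (ii) both the term $\delta\|\mathbf x\|_2$ and the knowledge of $\eta$, although by a different procedure.

The procedure estimates $\mathbf x$ backwards, starting from its last entries. An approximation of the tail of $\mathbf x$ identifies rows along which the tail moves the accumulator little. On these rows, Gaussian integration by parts reveals the preceding entries. It normally does so only up to unknown factors, as in [15]. Our main device is a test function for which these factors can be computed from the data, with an exponentially small bias. Errors are then not amplified from one round to the next. The general idea of filtering samples with a partial estimate also appears, for a different problem, in [5].

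Section 2 lists the tools, whose proofs are in the appendix. Section 3 defines the procedure and proves the identity behind it. Section 4 establishes the recovery guarantee, and Section 5 shows that it is optimal. The absolute constants and the powers of $\beta$ are large, and we have not tried to reduce them.

## 2 Technical Tools

The two theorems are stated in the units of the introduction. Elsewhere, we divide $\mathbf x$ by $\mu\sqrt m$, divide $u_{i,j}$, $\mathbf y$, and $\mathbf e$ by $\mu$, and use the rows $\mathbf g_i:=\sqrt m\,\mathbf a_i$. Thus the threshold is $1$, the $\mathbf g_i$ follow the standard Gaussian measure $\gamma$, and

$$\mathcal X=\{\mathbf x:\|\mathbf x\|_2\le\beta,\ \|\boldsymbol\Psi^\top\mathbf x\|_1\le\beta\sqrt s\}.$$

We assume that $\beta\ge\beta_0$ for a large absolute constant $\beta_0$. The letters $c,C$ denote positive absolute constants that do not depend on $\beta_0$, so they can be absorbed by one power of $\beta$. We fix

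$$\ell:=s\ln(eN/s),\quad\theta:=\beta^{-2},\quad\delta:=\beta^{-4},\quad Q:=\lfloor5\beta^{10}\rfloor,\quad L:=\lceil\beta^{23}\rceil,\quad t:=\lceil\beta^{136}\rceil s.$$

For an integer interval $I=(k,l]$, the vector $\mathbf h_I$ agrees with $\mathbf h$ on $I$ and vanishes elsewhere. We use the seminorms

$$\omega(\mathbf g,\mathbf h):=\max_{I\text{ interval}}|\langle\mathbf g,\mathbf h_I\rangle|,\qquad\omega_i(\mathbf h):=\omega(\mathbf g_i,\mathbf h).$$

### 2.1 Properties of an accumulator

Consider one row, with states $u_0=0$ and $u_j=\mathcal S_j(u_{j-1}+c_j)$, and write $\Phi(\mathbf c):=u_N$.

1. *Lipschitz property.* One has
$$|\Phi(\mathbf c)-\Phi(\mathbf c')|\le\max_k\Big|\sum_{j\ge k}(c_j-c_j')\Big|,\quad\text{hence}\quad|F_i(\mathbf x)-F_i(\mathbf x')|\le\omega_i(\mathbf x-\mathbf x').\tag{5}$$

2. *Fading memory.* The right derivatives $\Lambda_j$ of $\Phi$ with respect to $c_j$ exist, and
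$$0\le\Lambda_1\le\dots\le\Lambda_N\le1.\tag{6}$$

3. *Backward certificate.* For every $j\ge1$,
$$\Big[\,\Big|\Phi(\mathbf c)-\sum_{l'>l}c_{l'}\Big|<1\ \text{ for all }j\le l\le N\Big]\ \Longrightarrow\ \Lambda_j=1.\tag{7}$$

4. *Small states.* If $c_j=g_jx_j$ for $j\le k$, with independent standard Gaussian $g_j$ and $\|\mathbf x\|_2\le\beta$, then
$$\mathbb P(|u_k|\le\theta/4)\ge c\beta^{-3}.\tag{8}$$

### 2.2 Gaussian vectors confined to a tube

We introduce the symmetric convex sets

$$K(\mathbf z):=\{\mathbf g:\max_l|\langle\mathbf g,\mathbf z_{(0,l]}\rangle|\le1\},\qquad T(\mathbf z):=(1-3\theta)K(\mathbf z),$$

so that $p(\mathbf x)=\gamma(K(\mathbf x))$. The inequality in (2) is a case of

$$\gamma(aK(\mathbf z))\ge\exp\big(-\pi^2\|\mathbf z\|_2^2/(8a^2)\big),\qquad a>0.\tag{9}$$

There is also an absolute constant $c_0>0$ such that

$$\gamma(T(\mathbf z))\ge c_0\,p(\mathbf x)\qquad\text{whenever }\|\mathbf x\|_2\le\beta\text{ and }\|\mathbf z-\mathbf x_{(k,N]}\|_2\le2\delta\text{ for some }k.\tag{10}$$

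Now let $\|\mathbf z\|_2\le2\beta$, and let $\mathbf g$ follow $\gamma$ conditioned on $T(\mathbf z)$. For every fixed $\mathbf h\in\mathbb R^N$,

$$\omega(\mathbf g,\mathbf h)\text{ has subgaussian norm at most }C\beta\|\mathbf h\|_2,\tag{11}$$

$$\mathbb P(\omega(\mathbf g,\mathbf h)>\theta/4)\le e^{-\beta^2}\quad\text{if }\|\mathbf h\|_2\le4\delta,\tag{12}$$

$$\mathbb E|\langle\mathbf g,\mathbf h\rangle|\ge c\beta^{-3}\|\mathbf h\|_2.\tag{13}$$

### 2.3 Discretization of effectively sparse vectors

For an integer $r\ge s$, define

$$\mathcal W_r:=\Big\{\mathbf w:\ \|\mathbf w\|_2\le1,\ \boldsymbol\Psi^\top\mathbf w\in\tfrac1{2\sqrt r}\mathbb Z^N\Big\},\qquad\|\mathbf h\|_{(r)}:=\|\mathbf h\|_2+\frac{\|\boldsymbol\Psi^\top\mathbf h\|_1}{\sqrt r}.$$

Then

$$\ln|\mathcal W_r|\le8r\ln(eN/s)\qquad\text{and}\qquad\mathbf h\in2\|\mathbf h\|_{(r)}\operatorname{conv}(\mathcal W_r)\ \text{ for all }\mathbf h.\tag{14}$$

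If $\|\mathbf h\|_2\le1$ and $\|\boldsymbol\Psi^\top\mathbf h\|_1\le\sqrt q$ with $q\le r$, then rounding the coefficients of $\mathbf h$ toward zero gives $\mathbf w\in\mathcal W_r$ with

$$\|\mathbf h-\mathbf w\|_{(r)}\le2(q/r)^{1/4}.\tag{15}$$

### 2.4 Greedy approximation under perturbation

Let $\mathcal V:=\{\mathbf w_I:\mathbf w\in\mathcal W_s,\ I\text{ an interval}\}$. Given $\widetilde{\mathbf v}\in\mathbb R^N$, choose successively

$$\mathbf w_l\in\underset{\mathbf w\in\mathcal V}{\operatorname{argmax}}\ \Big\langle(l-1)\widetilde{\mathbf v}-4\beta\sum_{l'<l}\mathbf w_{l'},\ \mathbf w\Big\rangle,\qquad\text{and set}\quad\Gamma(\widetilde{\mathbf v}):=\frac{4\beta}L\sum_{l=1}^L\mathbf w_l.$$

For each interval $I$, the maximization is that of a linear form over integer vectors of squared norm at most $4s$. Dynamic programming does this in polynomial time. A variant of the Maurey–Jones argument [10] shows that, for $\mathbf v\in4\beta\operatorname{conv}(\mathcal V)$,

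$$\max_{\mathbf w\in\mathcal V}|\langle\widetilde{\mathbf v}-\mathbf v,\mathbf w\rangle|\le\beta^{-22}\quad\Longrightarrow\quad\|\Gamma(\widetilde{\mathbf v})-\mathbf v\|_2\le\beta^{-10}.\tag{16}$$

## 3 The Recovery Procedure

Let $\chi$ be the function with $\chi(0)=0$ and $\chi'(u)=\max\{0,1-|u|/\theta\}$. For $\mathbf z\in\mathbb R^N$, set $\mathcal I(\mathbf z):=\{i:\mathbf g_i\in T(\mathbf z)\}$. We write $\operatorname{Av}$ for the average over $i\in\mathcal I(\mathbf z)$.

**Backward sweep.** Start from $(k,\mathbf z)=(N,\mathbf 0)$. While $k>0$, carry out the following round.

1. With $r_i:=y_i-\langle\mathbf g_i,\mathbf z\rangle$, compute
$$\widetilde{\mathbf v}:=\frac{\operatorname{Av}\chi(r_i)\,(\mathbf g_i)_{(0,k]}}{\operatorname{Av}\chi'(r_i)},\qquad\widehat{\mathbf v}:=\Gamma(\widetilde{\mathbf v}).\tag{17}$$
2. Let $k'$ be the largest $j\in[0,k)$ with $\|\widehat{\mathbf v}_{(j,k]}\|_2\ge\delta$, or $k'=0$ if there is none.
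3. Replace $(k,\mathbf z)$ by $(k',\mathbf z+\widehat{\mathbf v}_{(k',k]})$.

**Final fit.** Using the rows $\mathcal I(\mathbf z)$ of the last $\mathbf z$, solve the linear program

$$\mathbf x^\sharp\in\underset{\mathbf x'\in\mathbb R^N}{\operatorname{argmin}}\ \ \frac{\|\boldsymbol\Psi^\top\mathbf x'\|_1}{\beta^5\sqrt s}+\operatorname{Av}|y_i-\langle\mathbf g_i,\mathbf x'\rangle|,\tag{18}$$

which is of the type used for sparse corruptions in [13]. The output $\Delta(\mathbf y)$ is the projection of $\mathbf x^\sharp$ onto the Euclidean ball of radius $\beta$. If an average is empty, a denominator vanishes, or the sweep is unfinished after $Q$ rounds, the output is $\mathbf 0$.

The procedure uses only $\mathbf y,\mathbf A,\boldsymbol\Psi,\mu,s,\beta$. It consists of a number of operations polynomial in $m,N,\beta$, followed by one linear program. The next lemma explains the ratio in (17).

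**Lemma 1.** *Let $\|\mathbf x\|_2\le\beta$, and let $\mathbf z$ be supported on $(k,N]$ with $\|\mathbf z-\mathbf x_{(k,N]}\|_2\le\delta$. Let $\mathbf g$ follow $\gamma$ conditioned on $T(\mathbf z)$. Let $F$ be the output of an admissible accumulator with increments $g_jx_j$, and set $r:=F-\langle\mathbf g,\mathbf z\rangle$. Then $M:=\mathbb E\chi'(r)\ge c\beta^{-3}$, and*

$$\mathbb E[\chi(r)g_j]=M_jx_j\quad\text{for }j\le k,\qquad\text{where }0\le M_1\le\dots\le M_k\le M.$$

*Moreover, $M-M_j\le e^{-\beta^2}$ whenever $\|\mathbf x_{(j,k]}\|_2\le2\delta$.*

*Proof.* The conditioning involves only the coordinates in $(k,N]$. Hence $g_1,\dots,g_k$ are standard Gaussian and independent of each other and of the rest. For $j\le k$, the function $g_j\mapsto\chi(r)$ is Lipschitz, with derivative $\chi'(r)\Lambda_jx_j$ almost everywhere. Gaussian integration by parts gives the identity with $M_j:=\mathbb E[\chi'(r)\Lambda_j]$, and (6) gives the ordering.

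By (8) and (12), with probability at least $c\beta^{-3}-e^{-\beta^2}$ we have both $|u_k|\le\theta/4$ and $\omega(\mathbf g,\mathbf x_{(k,N]}-\mathbf z)\le\theta/4$. In that case,

$$|u_k+\langle\mathbf g,\mathbf x_{(k,l]}\rangle|\le\theta/4+(1-3\theta)+\theta/4<1\qquad\text{for all }l>k,$$

so the accumulator acts linearly after time $k$. Therefore $r=u_k+\langle\mathbf g,\mathbf x_{(k,N]}-\mathbf z\rangle$ satisfies $|r|\le\theta/2$, and $\chi'(r)\ge1/2$. The lower bound on $M$ follows.

Suppose finally that $\|\mathbf x_{(j,k]}\|_2\le2\delta$. Then $\mathbf h:=\mathbf z-\mathbf x_{(j,N]}$ has norm at most $3\delta$, and for every $l\ge j$,

$$F-\langle\mathbf g,\mathbf x_{(l,N]}\rangle=r+\langle\mathbf g,\mathbf z_{(0,l]}\rangle+\langle\mathbf g,\mathbf h_{(l,N]}\rangle.$$

If $\chi'(r)\ne0$ and $\omega(\mathbf g,\mathbf h)\le\theta$, the right-hand side has modulus at most $\theta+(1-3\theta)+\theta<1$. Then $\Lambda_j=1$ by (7). Using (12), we conclude that

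$$M-M_j=\mathbb E[\chi'(r)(1-\Lambda_j)]\le\mathbb P(\omega(\mathbf g,\mathbf h)>\theta)\le e^{-\beta^2}.\qquad\square$$

## 4 Recoverable Regime

Here is the main result. As usual, $\sigma_s(\cdot)_1$ denotes the $\ell_1$-error of best $s$-term approximation. If $\beta<\beta_0$, the procedure is run with $\beta_0$ in place of $\beta$.

**Theorem 2.** *There is an absolute constant $\kappa$ such that the following holds. Let $\beta\ge1$, $1\le s\le N$, and $n\ge\kappa\beta^{200}s\ln(eN/s)$. Fix an orthogonal matrix $\boldsymbol\Psi$ and admissible functions $\mathcal S_{i,j}$, and let $\mathbf A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-\exp(-n/(\kappa\beta^{60}))$,*

$$\|\mathbf x-\Delta(\mathbf F(\mathbf x)+\mathbf e)\|_2\le\frac{\sigma_s(\boldsymbol\Psi^\top\mathbf x)_1}{\sqrt s}+\frac{\kappa\beta^{32}}{\sqrt{p(\mathbf x)}}\,\|\mathbf e\|_2\tag{19}$$

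*for all $\mathbf x\in\mathcal X$ with $m\,p(\mathbf x)\ge n$ and all $\mathbf e\in\mathbb R^m$.*

*In particular, if*

$$m\ge\kappa\beta^{200}e^{\pi^2\beta^2/8}\,s\ln(eN/s),\tag{20}$$

*one may take $n=me^{-\pi^2\beta^2/8}$. Then (19) holds on all of $\mathcal X$, and the factor in front of $\|\mathbf e\|_2$ is at most $\kappa\beta^{32}e^{\pi^2\beta^2/16}$.*

*Proof.* After adjusting $\kappa$, it suffices to treat $\beta\ge\beta_0$ and $n\ge\beta^{200}\ell$. We first specify the event on which the argument runs.

Whatever the data, a pair $(k,\mathbf z)$ produced by the sweep is determined by at most $Q$ cut points and $QL$ elements of $\mathcal V$. Since $\ln N\le\ell$ and $\ln|\mathcal V|\le10\ell$, it lies in a deterministic set of cardinality at most $\exp(C\beta^{33}\ell)$. Call a pair in this set *populated* if $\|\mathbf z\|_2\le2\beta$ and $m\gamma(T(\mathbf z))\ge c_0n$.

We require the following for every populated pair, every $\mathbf x^0\in\beta\mathcal W_t$, and every $\mathbf w\in\mathcal V\cup\mathcal W_t$, where $r_i^0:=F_i(\mathbf x^0)-\langle\mathbf g_i,\mathbf z\rangle$:

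(a) $|\mathcal I(\mathbf z)|\ge m\gamma(T(\mathbf z))/2$;

(b) $\operatorname{Av}\omega_i(\mathbf w)^2\le C\beta^2$;

(c) each of the averages
$$\operatorname{Av}\chi'(r_i^0),\qquad\operatorname{Av}\chi(r_i^0)\langle\mathbf g_i,\mathbf w_{(0,k]}\rangle,\qquad\operatorname{Av}|\langle\mathbf g_i,\mathbf w\rangle|,\qquad\operatorname{Av}\mathbb 1_{\{\omega_i(\mathbf x^0-\mathbf z)>\theta\}}$$
is within $\beta^{-28}$ of its conditional expectation given $\mathcal I(\mathbf z)$.

By Chernoff's bound, (a) fails for a given pair with probability at most $e^{-cn}$. Given $\mathcal I(\mathbf z)$, the selected rows are independent and follow $\gamma$ conditioned on $T(\mathbf z)$. By (11) and $|\chi|,|\chi'|\le1$, the variables $\omega_i(\mathbf w)$ and all summands in (c) have subgaussian norm at most $C\beta$.

When (a) holds, the inequalities of Bernstein and Hoeffding [16, Chapter 2] therefore bound the failure probability of (b) and (c), for one choice of $k,\mathbf z,\mathbf x^0,\mathbf w$, by $C\exp(-cn\beta^{-58})$. By (14), there are at most $\exp(C\beta^{136}\ell)$ choices. Hence (a), (b), and (c) hold for all of them with probability at least $1-\exp(-n\beta^{-60})$.

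We assume this from now on. By (b), (14), and convexity, every populated pair also satisfies

$$\big(\operatorname{Av}\omega_i(\mathbf h)^2\big)^{1/2}\le C\beta\|\mathbf h\|_{(t)}\qquad\text{for all }\mathbf h\in\mathbb R^N.\tag{21}$$

Fix $\mathbf x$ and $\mathbf e$ as in the statement, and set

$$\sigma:=\frac{\sigma_s(\boldsymbol\Psi^\top\mathbf x)_1}{\sqrt s},\qquad\eta:=\frac{\|\mathbf e\|_2}{\sqrt{c_0\,m\,p(\mathbf x)/2}}.$$

We will prove that $\|\mathbf x-\Delta(\mathbf y)\|_2\le\sigma+2\beta^{32}\eta$, which gives (19) in the original units.

**Case 1: $\eta>\beta^{-31}$.** Both $\mathbf x$ and $\Delta(\mathbf y)$ have norm at most $\beta$, so their distance is at most $2\beta\le2\beta^{32}\eta$.

**Case 2: $\eta\le\beta^{-31}$.** Applying (15) to $\mathbf x/\beta$, we find $\mathbf x^0\in\mathcal X\cap\beta\mathcal W_t$ with $\|\mathbf x-\mathbf x^0\|_{(t)}\le2\beta^{-33}$. Call a pair produced by the sweep *accurate* if $\|\mathbf z-\mathbf x^0_{(k,N]}\|_2\le\delta$. By (10), an accurate pair is populated. Together with (a) and (21), the same inequality shows that it satisfies

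$$(\operatorname{Av}e_i^2)^{1/2}\le\eta,\qquad\big(\operatorname{Av}\omega_i(\mathbf x-\mathbf x^0)^2\big)^{1/2}\le C\beta^{-32}.\tag{22}$$

The remaining argument has three parts:

(i) a round started from an accurate pair satisfies $\|(\widehat{\mathbf v}-\mathbf x^0)_{(k',k]}\|_2\le2\beta^{-10}$;

(ii) the sweep ends within $Q$ rounds at an accurate pair;

(iii) the final fit satisfies $\|\mathbf x^\sharp-\mathbf x\|_2\le\sigma+4\beta^4\eta$.

*Proof of (i).* Apply Lemma 1 to $\mathbf x^0$ and to each row in $\mathcal I(\mathbf z)$. Its conclusions are preserved by averaging, and we keep the notation $M,M_j$ for the averaged quantities. Define $\mathbf v$, supported on $(0,k]$, by $v_j:=(M_j/M)x_j^0$. With $M_0:=0$, we have

$$\mathbf v=\sum_{j=1}^k\frac{M_j-M_{j-1}}M\,\mathbf x^0_{(j-1,k]}.$$

The weights are nonnegative with sum at most $1$, and $\mathbf x^0\in4\beta\operatorname{conv}(\mathcal W_s)$ by (14). Thus $\mathbf v\in4\beta\operatorname{conv}(\mathcal V)$.

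By (5) and (22), $(\operatorname{Av}(r_i-r_i^0)^2)^{1/2}\le2\beta^{-31}$. The functions $\chi$ and $\chi'$ have Lipschitz constants $1$ and $\beta^2$. Using (b), (c), and the Cauchy–Schwarz inequality, we obtain, for all $\mathbf w\in\mathcal V$,

$$|\operatorname{Av}\chi'(r_i)-M|\le2\beta^{-28},\qquad\big|\operatorname{Av}\chi(r_i)\langle\mathbf g_i,\mathbf w_{(0,k]}\rangle-M\langle\mathbf v,\mathbf w\rangle\big|\le2\beta^{-28}.$$

Since $M\ge c\beta^{-3}$ and $|\langle\mathbf v,\mathbf w\rangle|\le\beta$, the denominator in (17) is positive and

$$|\langle\widetilde{\mathbf v}-\mathbf v,\mathbf w\rangle|\le C\beta^{-24}\le\beta^{-22}.$$

Then (16) yields $\|\widehat{\mathbf v}-\mathbf v\|_2\le\beta^{-10}$.

We now show, by downward induction on $j=k,\dots,k'$, that

$$\|(\widehat{\mathbf v}-\mathbf x^0)_{(j,k]}\|_2\le2\beta^{-10}.\tag{23}$$

This is trivial for $j=k$. Suppose that $j\ge k'$ and that (23) holds for every index $l\in(j,k]$. For such $l$, the definition of $k'$ gives $\|\widehat{\mathbf v}_{(l,k]}\|_2<\delta$, so $\|\mathbf x^0_{(l,k]}\|_2\le2\delta$. Lemma 1 then gives

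$$0\le1-M_l/M\le C\beta^3e^{-\beta^2}\le\beta^{-11}.$$

Hence $\|(\mathbf v-\mathbf x^0)_{(j,k]}\|_2\le\beta^{-10}$, and (23) follows for $j$. The case $j=k'$ is (i).

*Proof of (ii).* The initial pair is accurate, and the intervals $(k',k]$ of different rounds are disjoint. So after $q\le Q$ rounds started from accurate pairs,

$$\|\mathbf z-\mathbf x^0_{(k,N]}\|_2^2\le4q\beta^{-20}\le20\beta^{-10}\le\delta^2.$$

By induction, all these pairs are accurate. Moreover, every round with $k'>0$ has $\|\mathbf x^0_{(k',k]}\|_2\ge\delta-2\beta^{-10}\ge\delta/2$. There are at most $4\beta^2/\delta^2=4\beta^{10}\le Q-1$ such rounds, so the sweep terminates in time.

*Proof of (iii).* We now have $\|\mathbf z-\mathbf x^0\|_2\le\delta$. Let

$$\mathcal O:=\{i\in\mathcal I(\mathbf z):\omega_i(\mathbf x-\mathbf z)>2\theta\}.$$

For $i\in\mathcal I(\mathbf z)\setminus\mathcal O$, all partial sums $\langle\mathbf g_i,\mathbf x_{(0,l]}\rangle$ lie in $[-1,1]$, so $y_i=\langle\mathbf g_i,\mathbf x\rangle+e_i$. By (c), (12), and (22),

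$$\frac{|\mathcal O|}{|\mathcal I(\mathbf z)|}\le\operatorname{Av}\mathbb 1_{\{\omega_i(\mathbf x^0-\mathbf z)>\theta\}}+\theta^{-2}\operatorname{Av}\omega_i(\mathbf x-\mathbf x^0)^2\le\beta^{-26}.$$

Set $\mathbf h:=\mathbf x^\sharp-\mathbf x$ and $H:=\|\boldsymbol\Psi^\top\mathbf h\|_1/\sqrt s$. The Cauchy–Schwarz inequality and (21) give

$$2\operatorname{Av}\mathbb 1_{\{i\in\mathcal O\}}|\langle\mathbf g_i,\mathbf h\rangle|\le\beta^{-11}(\|\mathbf h\|_2+H).\tag{24}$$

We also claim that

$$\operatorname{Av}|\langle\mathbf g_i,\mathbf h\rangle|\ge\beta^{-4}\|\mathbf h\|_2-\beta^{-6}H.\tag{25}$$

By homogeneity, it is enough to check this when $\|\mathbf h\|_2=1$ and $H\le\beta^2$. In that case, (15) provides $\mathbf w\in\mathcal W_t$ with $\|\mathbf h-\mathbf w\|_{(t)}\le2\beta^{-33}$. By (13), (c), and (21), the left-hand side of (25) is then at least $c\beta^{-3}-\beta^{-28}-C\beta^{-32}\ge\beta^{-4}$.

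We compare the objective of (18) at $\mathbf x^\sharp$ and at $\mathbf x$. Splitting off the $s$ largest coefficients of $\mathbf x$ shows that the first term increases by at least $\beta^{-5}(H-2\|\mathbf h\|_2-2\sigma)$. The $i$th absolute residual increases by at least $|\langle\mathbf g_i,\mathbf h\rangle|-2|e_i|$ if $i\notin\mathcal O$, and by at least $-|\langle\mathbf g_i,\mathbf h\rangle|$ if $i\in\mathcal O$. Minimality, (22), (24), and (25) therefore yield

$$\begin{aligned}0&\ge\beta^{-5}(H-2\|\mathbf h\|_2-2\sigma)+\beta^{-4}\|\mathbf h\|_2-\beta^{-6}H-\beta^{-11}(\|\mathbf h\|_2+H)-2\eta\\&\ge\tfrac12\beta^{-4}\|\mathbf h\|_2-2\beta^{-5}\sigma-2\eta.\end{aligned}$$

This proves (iii). Projecting onto a ball that contains $\mathbf x$ does not increase the error, so (19) follows. The last assertion of the theorem comes from (2). $\square$

## 5 Large Magnitude Regime

When saturation acts only at the output, the cost of a large $\beta$ is polynomial [2]. For the clipping accumulator, the exponential factors of Theorem 2 cannot be avoided, because most rows forget the beginning of the signal entirely.

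**Theorem 3.** *Let $\mathcal S_{i,j}=\mathcal S$ for all $i,j$, let $\boldsymbol\Psi$ be the identity, and suppose that $\beta\ge\beta_0$ and $3\beta^9\le s\le N$. Set*

$$\nu:=\beta^5e^{-\pi^2\beta^2/8}\,m.$$

*The following holds for every matrix with entries $\pm1/\sqrt m$. It also holds with probability at least $1-C/\beta$ for a matrix with independent $\mathcal N(0,1/m)$ entries.*

*(i) If $\nu<\lfloor s/2\rfloor$, then two $s$-sparse vectors of $\mathcal X$ at distance $2\mu\sqrt m$ have the same image under $\mathbf F$.*

*(ii) Suppose that a map $\Delta'$ satisfies $\|\mathbf x-\Delta'(\mathbf F(\mathbf x)+\mathbf e)\|_2\le D\|\mathbf e\|_2$ for all $s$-sparse $\mathbf x\in\mathcal X$ and all $\mathbf e$. Then*

$$D\ge\sqrt{m/\nu}=\beta^{-5/2}e^{\pi^2\beta^2/16}\qquad\text{and}\qquad\nu\ln\big(3D\sqrt{\nu/m}\big)\ge c\,s\ln(eN/s).$$

In particular, any procedure with the error bound of Theorem 2 needs

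$$m\ge c\,\beta^{-6}e^{\pi^2\beta^2/8}\,s\ln(eN/s),$$

which matches (20) up to a power of $\beta$.

*Proof.* Let $q:=\lfloor s/2\rfloor\ge\beta^9$ and $J:=(N-q,N]$. Let $\mathbf x$ be supported on $J$, with entries $\pm\sqrt{(\beta^2-1)/q}$ having independent uniform signs. Define the set of *live* rows by $\mathcal L:=\{i:\omega_i(\mathbf x)<2\}$.

*Rows outside $\mathcal L$ forget.* We claim that $F_i(\mathbf x+\mathbf h)=F_i(\mathbf x)$ whenever $i\notin\mathcal L$ and $\mathbf h$ vanishes on $J$. By symmetry, we may assume that the increments over some interval $(k,l]\subseteq J$ sum to at least $2$. The two trajectories lie in $[-1,1]$ and receive the same increments on $J$.

If they differed at time $l$, one of them would be strictly below the other throughout $[k,l]$. It would then stay below $1$ and never be clipped from above on $(k,l]$. Its value at time $l$ would be at least $-1+2=1$, a contradiction. So the trajectories agree at time $l$, and hence at time $N$.

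*Few rows are live.* Call a row $\mathbf g$ *flat* if

$$\max_{j\in J}|g_j|\le\sqrt q/\beta^3\qquad\text{and}\qquad\sum_{j\in J}g_j^2\ge(1-\theta)q.$$

Rows of signs are flat. A Gaussian row fails to be flat with probability at most

$$qe^{-q/(2\beta^6)}+e^{-q\theta^2/4}\le e^{-\pi^2\beta^2/8}.$$

Given a flat row, the partial sums $X_0=0,X_1,\dots,X_q$ over $J$ have independent symmetric steps $\pm c_l$, with $0\le c_l\le\theta$ and $\sum_lc_l^2\ge\beta^2-2$. If the row is live, the range of this walk is less than $2$. The walk then stays within $1+\theta$ of one of the at most $3\beta^2$ points $b\in\theta\mathbb Z\cap[-1,1]$.

Fix $b$. Let $E_l$ be the event that $|X_{l'}-b|\le1+\theta$ for all $l'\le l$, and set

$$\alpha:=\frac\pi{2(1+2\theta)},\qquad\zeta_l:=\mathbb E\big[\cos(\alpha(X_l-b))\mathbb 1_{E_l}\big].$$

On $E_{l-1}$, we have $|X_l-b|\le1+2\theta$, so this cosine is nonnegative. Therefore

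$$\zeta_l\le\mathbb E\big[\cos(\alpha(X_l-b))\mathbb 1_{E_{l-1}}\big]=\cos(\alpha c_l)\,\zeta_{l-1}\le e^{-\alpha^2c_l^2/2}\zeta_{l-1}.$$

On $E_q$, the cosine is at least $\sin(\alpha\theta)\ge c\theta$. It follows that

$$\mathbb P(E_q)\le C\beta^2e^{-\alpha^2(\beta^2-2)/2}\le C\beta^2e^{-\pi^2\beta^2/8}.$$

Summing over $b$, each row is live with probability at most $C\beta^4e^{-\pi^2\beta^2/8}$. Since $1\notin J$, we get $\mathbb E\sum_{i\in\mathcal L}(1+g_{i,1}^2)\le C\nu/\beta$. By Markov's inequality, for the matrices in the statement we can fix the signs of $\mathbf x$ so that

$$|\mathcal L|\le\nu\qquad\text{and}\qquad\sum_{i\in\mathcal L}g_{i,1}^2\le\nu.\tag{26}$$

*Proof of (i).* Let $\mathbf h$ range over the unit sphere of the first $q$ coordinates. The map $\mathbf h\mapsto(F_i(\mathbf x+\mathbf h))_{i\in\mathcal L}$ is continuous, and $|\mathcal L|\le q-1$. By the Borsuk–Ulam theorem, it takes the same value at some $\mathbf h$ and at $-\mathbf h$. The vectors $\mathbf x\pm\mathbf h$ are $s$-sparse, have norm $\beta$, are at distance $2$, and have the same image under $\mathbf F$.

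*Proof of (ii).* Apply the hypothesis to the data $\mathbf F(\mathbf x'')$, viewed as inaccurate measurements of $\mathbf x'$. In normalized units, this gives

$$\|\mathbf x'-\mathbf x''\|_2\le\frac D{\sqrt m}\|\mathbf F(\mathbf x')-\mathbf F(\mathbf x'')\|_2\qquad\text{for all $s$-sparse }\mathbf x',\mathbf x''\in\mathcal X.\tag{27}$$

Take $\mathbf x'=\mathbf x$, and let $\mathbf x''-\mathbf x$ be the first basis vector. Then (5) and (26) yield $D':=D\sqrt{\nu/m}\ge1$, which is the first claim.

If $N<8s$, the second claim follows because (i) forces $\nu\ge q$. Otherwise, [9, Lemma 10.12] provides at least $((N-q)/(4q))^{q/2}\ge(N/(4s))^{q/2}$ subsets $U\subseteq(0,N-q]$ of size $q$ whose pairwise intersections have size below $q/2$. The vectors $\mathbf x+\mathbb 1_U/\sqrt q$ are at mutual distances greater than $1$.

Their images under $\mathbf F$ differ only on $\mathcal L$. By (26) and (27), these images are more than $1/D'$ apart in the maximum norm. The cube $[-1,1]^{\mathcal L}$ contains at most $(3D')^\nu$ such points. Taking logarithms completes the proof. $\square$

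The two theorems give the breakpoint announced in (4). Suppose that $m/s\to\infty$, that $s\ge(\ln m)^5$, and that $\ln(eN/s)=(m/s)^{o(1)}$. Fix $\varepsilon\in(0,1)$, and consider the clipping accumulator with a Gaussian matrix and the canonical basis. With probability tending to one:

- for $\beta=(1-\varepsilon)\beta_*$, the procedure $\Delta$ recovers every $s$-sparse $\mathbf x\in\mathcal X$ exactly from $\mathbf F(\mathbf x)$;
- for $\beta=(1+\varepsilon)\beta_*$, the map $\mathbf F$ is not injective on these vectors.

## References

[1] P. Abdalla, R. Balan, and J. Chen. *Uniform recovery of structured signals from nonlinear observations: improved error rates.* arXiv:2604.20075 (2026).

[2] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor. *On sharp stable recovery from clipped and folded measurements.* arXiv:2506.20054 (2025).

[3] V. I. Bogachev. Gaussian Measures. American Mathematical Society (1998).

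[4] J. Chen and A. Maleki. *Instance optimal sparse recovery from nonlinear observations: a unified framework.* arXiv:2609.02120 (2026).

[5] S. Chen, A. Klivans, and R. Meka. *Learning deep ReLU networks is fixed-parameter tractable.* In: IEEE Symposium on Foundations of Computer Science (2021).

[6] K. L. Chung. *On the maximum partial sums of sequences of independent random variables.* Transactions of the American Mathematical Society 64 (1948).

[7] S. Foucart and J. Li. *Sparse recovery from inaccurate saturated measurements.* Acta Applicandae Mathematicae 158 (2018).

[8] S. Foucart and T. Needham. *Sparse recovery from saturated measurements.* Information and Inference 6.2 (2017).

[9] S. Foucart and H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).

[10] L. K. Jones. *A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training.* Annals of Statistics 20 (1992).

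[11] Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve. *An explicit formula for the Skorokhod map on $[0,a]$.* Annals of Probability 35 (2007).

[12] J. Laska, P. Boufounos, M. Davenport, and R. Baraniuk. *Democracy in action: quantization, saturation, and compressive sensing.* Applied and Computational Harmonic Analysis 31.3 (2011).

[13] J. Laska, M. Davenport, and R. Baraniuk. *Exact signal recovery from sparsely corrupted measurements through the pursuit of justice.* In: Asilomar Conference on Signals, Systems and Computers (2009).

[14] M. Mangia, F. Pareschi, R. Rovatti, G. Setti, and G. Frattini. *Coping with saturating projection stages in RMPI-based compressive sensing.* In: IEEE International Symposium on Circuits and Systems (2012).

[15] Y. Plan and R. Vershynin. *The generalized Lasso with non-linear observations.* IEEE Transactions on Information Theory 62 (2016).

[16] R. Vershynin. High-Dimensional Probability. Cambridge University Press (2018).

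[17] J. Wright and Y. Ma. *Dense error correction via $\ell^1$-minimization.* IEEE Transactions on Information Theory 56 (2010).

## Appendix

### Proof of the properties of an accumulator

For hard clipping, (1) is a discrete two-sided Skorokhod map, whose Lipschitz continuity is classical [11]. In general, the differences $d_j:=u_j-u_j'$ satisfy $d_j=\lambda_j(d_{j-1}+c_j-c_j')$ for some $\lambda_j\in[0,1]$. With $\pi_j:=\prod_{l\ge j}\lambda_l$ and $\pi_0:=0$, we obtain

$$d_N=\sum_j\pi_j(c_j-c_j')=\sum_k(\pi_k-\pi_{k-1})\sum_{j\ge k}(c_j-c_j').$$

The weights $\pi_k-\pi_{k-1}$ are nonnegative with sum at most $1$, which proves (5).

The chain rule holds for right derivatives of continuous nondecreasing functions. It gives $\Lambda_j=\prod_{l\ge j}\mathcal S_l'(u_{l-1}+c_l)$, with all factors in $[0,1]$. This proves (6).

If $|\mathcal S_l(u)|<1$, then $|u|<1$ by monotonicity, so $\mathcal S_l(u)=u$ and $\mathcal S_l'(u)=1$. Under the hypothesis of (7), downward induction from $l=N$ shows that $u_l=\Phi(\mathbf c)-\sum_{l'>l}c_{l'}$ and that the $l$th factor equals $1$, for all $l\ge j$. This proves (7).

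Finally, $|\mathcal S_j(u)|\le|u|$, and $\mathbb P(|u+g_jx_j|\le a)$ is nonincreasing in $|u|$. By induction, $|u_k|$ is stochastically smaller than $|\sum_{j\le k}g_jx_j|$. Thus $\mathbb P(|u_k|\le\theta/4)\ge\mathbb P(\beta|g_1|\le\theta/4)$, which gives (8).

### Proof of the tube estimates

We use two classical facts, see [3]. Gaussian measures are log-concave, as are the marginals of log-concave functions. By Anderson's inequality, translating a symmetric convex set cannot increase its measure under a centered Gaussian law. We also use Lévy's maximal inequality, which gives

$$\gamma\{\mathbf g:\omega(\mathbf g,\mathbf h)>u\|\mathbf h\|_2\}\le2e^{-u^2/8},\qquad u>0.\tag{28}$$

*Proof of (9).* The partial sums $\langle\mathbf g,\mathbf z_{(0,l]}\rangle$ are distributed as values of a Brownian motion $B$ at times up to $\|\mathbf z\|_2^2$. Let $\tau$ be its exit time from $(-a,a)$, and let $\alpha:=\pi/(2a)$. The martingale $\cos(\alpha B_u)e^{\alpha^2u/2}$ vanishes at time $\tau$. Optional stopping gives $1\le e^{\alpha^2\|\mathbf z\|_2^2/2}\,\mathbb P(\tau>\|\mathbf z\|_2^2)$, which implies (9).

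*Proof of (10).* Let $K:=K(\mathbf x_{(k,N]})$. Conditioning on $g_1,\dots,g_k$ and applying Anderson's inequality to the later partial sums gives $\gamma(K)\ge p(\mathbf x)$. By log-concavity and (9),

$$\gamma((1-4\theta)K)\ge\gamma(K)^{1-8\theta}\gamma(K/2)^{8\theta}\ge e^{-4\pi^2}p(\mathbf x).$$

A point of $(1-4\theta)K$ lies in $T(\mathbf z)$ unless $\omega(\mathbf g,\mathbf z-\mathbf x_{(k,N]})>\theta$. By (28) and (2), this exception has measure at most $2e^{-\beta^4/32}\le e^{-4\pi^2}p(\mathbf x)/2$.

*Proof of (11) and (12).* Write $T:=T(\mathbf z)$. By (9), $\gamma(T)\ge\gamma(T/2)\ge e^{-C\beta^2}$. Under the conditioned law, (28) therefore becomes

$$\mathbb P(\omega(\mathbf g,\mathbf h)>u\|\mathbf h\|_2)\le2e^{C\beta^2-u^2/8}.$$

This implies (11), and the choice $u=\beta^2/16$ gives (12).

*Proof of (13).* Let $\|\mathbf h\|_2=1$. Let $\phi(u)$ be the Gaussian measure, in $\mathbf h^\perp$, of the section $T_u:=\{\mathbf g'\perp\mathbf h:\mathbf g'+u\mathbf h\in T\}$. The function $\phi$ is even and log-concave, hence maximal at $0$.

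The set $T$ contains the ball of radius $1/(4\beta)$, so convexity gives $T_{1/(8\beta)}\supseteq T_0/2$. The latter is the central section of $T/2$, so its measure is at least $\gamma(T/2)$. Thus $\phi(1/(8\beta))\ge e^{-C\beta^2}\phi(0)$, and log-concavity gives $\phi(u)\ge c\phi(0)$ for $|u|\le\beta^{-3}$.

The density of $\langle\mathbf g,\mathbf h\rangle$ is proportional to $e^{-u^2/2}\phi(u)$. It is therefore bounded by $C\beta^3$, which implies (13).

### Proof of the discretization and greedy estimates

An integer vector of squared norm at most $4r$ has $\ell_1$-norm at most $4r$. Hence

$$|\mathcal W_r|\le\binom{2N+4r}{4r}\le(eN/s)^{8r}.$$

For the second part of (14), we may take $\boldsymbol\Psi$ to be the identity. Given $\mathbf u\neq\mathbf 0$, let $\mathbf u'$ retain its $\min\{r,N\}$ largest entries in modulus. Then $\langle\mathbf u,\mathbf h\rangle\le\|\mathbf u'\|_2\|\mathbf h\|_{(r)}$. Rounding $\mathbf u'/\|\mathbf u'\|_2$ toward zero moves it by at most $1/2$ and gives $\mathbf w\in\mathcal W_r$ with $\langle\mathbf u,\mathbf w\rangle\ge\|\mathbf u'\|_2/2$. Comparing support functions proves the inclusion.

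For (15), the coefficients of $\mathbf h-\mathbf w$ have $\ell_1$-norm at most $\sqrt q$ and maximum norm at most $1/(2\sqrt r)$. Their $\ell_2$-norm is therefore at most $(q/r)^{1/4}$, and the estimate follows.

For (16), set $R:=4\beta$, $\epsilon:=\beta^{-22}$, and $\mathbf d_l:=l\mathbf v-R\sum_{l'\le l}\mathbf w_{l'}$. Since $\mathbf v\in R\operatorname{conv}(\mathcal V)$, the choice of $\mathbf w_l$ gives

$$\langle\mathbf d_{l-1}+(l-1)(\widetilde{\mathbf v}-\mathbf v),\ \mathbf v-R\mathbf w_l\rangle\le0.$$

Thus $\langle\mathbf d_{l-1},\mathbf v-R\mathbf w_l\rangle\le2(l-1)R\epsilon$, and so

$$\|\mathbf d_l\|_2^2\le\|\mathbf d_{l-1}\|_2^2+4(l-1)R\epsilon+4R^2.$$

Summing over $l\le L$, we conclude that

$$\|\mathbf v-\Gamma(\widetilde{\mathbf v})\|_2^2=\frac{\|\mathbf d_L\|_2^2}{L^2}\le2R\epsilon+\frac{4R^2}L\le72\beta^{-21}\le\beta^{-20}.$$
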